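# A GREEDY ALGORITHM WHICH ATTAINS THE SPENCER–GLUSKIN BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We modify the Weak Chebyshev Greedy Algorithm by replacing the norming functional with the minimizer of a volumetric potential. Let $2\le p\le q\le\infty$. For every symmetric dictionary in the unit ball of $\ell_p^n$ and every element of its convex hull, $m$ steps with weakness parameter $t$ give an $\ell_q$ error of at most
$$Ct^{-1}\min\{p,\,2+\ln^+(n/m)\}^{1/2}\,m^{-1/2-1/p+1/q},$$
where $C$ is absolute. For $m\le n/2$ no $m$-term method achieves a better order for all dictionaries, apart from the trivial bound $1$. The construction also determines, up to absolute constants, the deterministic oracle complexity of Lipschitz convex minimization on the unit ball of $\ell_1^n$, for every $n$ and every accuracy below an absolute constant.

## CONTENTS

1. Introduction
2. A volumetric potential
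3. Choice of the functionals
4. Convergence results for the VCGA
5. Some applications

References

## 1. INTRODUCTION

This paper concerns $m$-term approximation with respect to an arbitrary dictionary. In the uniform norm, the best estimates for this problem come from discrepancy theory, and they are stronger than the known estimates for greedy algorithms. We show that a greedy algorithm attains them.

Let $B_p^n$ be the unit ball of the real space $\ell_p^n$. By a *dictionary* in $B_p^n$ we mean any nonempty set $\mathcal D=-\mathcal D\subseteq B_p^n$; it need not be normalized or complete. Its closed convex hull is denoted $A_1(\mathcal D)$, and $\sigma_m(f,\mathcal D)_q$ is the error of best $m$-term approximation of $f$ in $\ell_q^n$. Throughout, $2\le p\le q\le\infty$ and
$$
\alpha:=\frac12+\frac1p-\frac1q,\qquad
\varepsilon_m:=\min\Big\{p,\ 2+\ln^+\frac nm\Big\}^{1/2}m^{-\alpha}. \tag{1}
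$$

The Weak Chebyshev Greedy Algorithm (WCGA) of Temlyakov [17] selects an element of $\mathcal D$ on which the norming functional of the residual is nearly maximal. It then takes a best approximant from the span of the selected elements. On $A_1(\mathcal D)$ its error in $\ell_p^n$, $p<\infty$, is $O(\sqrt{p/m})$. Taking $p$ of order $\ln n$ gives $O(\sqrt{(\ln n)/m})$ in $\ell_\infty^n$.

The theorems of Spencer [15] and Gluskin [5] allow one to replace $\ln n$ by $1+\ln^+(n/m)$ in the estimate for *best* approximation. DeVore and Temlyakov [3] used this for the trigonometric system. Dilworth, Kutzarova and Temlyakov [4, Section 5] observed that the WCGA can replace Gluskin's theorem in $L_p$, $p<\infty$, and raised the question of a constructive proof in the uniform norm. Temlyakov [18] gave one for the full trigonometric system, using special properties of that system.

For general dictionaries, Reis and Rothvoss [13] used the random walk of Lovett and Meka [9] to obtain the error $C(1-\alpha)^{-1}\varepsilon_m$ when $\alpha<1$, even with equal coefficients. Their method starts from a representation of $f$ as a convex combination and thins it out. A greedy algorithm has no such representation. It has access to the dictionary only through $m$ searches, and it must approximate $f$ with the $m$ elements that these searches return.

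Our algorithm differs from the WCGA only in the choice of the functionals. Let $0<t\le1$.

**Volumetric Chebyshev Greedy Algorithm (VCGA).** Put $f_0:=f$. For $l\ge0$, the steps $2^l\le m<2^{l+1}$ form the $l$-th stage. At the beginning of this stage set
$$K_l:=\{F\in B_{q'}^n:\ F(f)\ge\tfrac13\|f_{2^l-1}\|_q\}.$$
Step $m$ of the stage is the following.

1). Choose $F_m\in K_l$ by the rule of Theorem 3.3 for $2^l$ steps, applied to the dictionary elements selected so far in this stage. This amounts to minimizing an explicit convex function.

2). Select any $\varphi_m\in\mathcal D$ with $F_m(\varphi_m)\ge t\sup_{g\in\mathcal D}F_m(g)$.

3). Let $G_m$ be a best $\ell_q^n$ approximant to $f$ from $\operatorname{Span}\{\varphi_1,\dots,\varphi_m\}$, and put $f_m:=f-G_m$.

As usual, for $t=1$ we assume that the supremum is attained. Sections 2 and 3 construct the rule. In Section 4 we prove the main result.

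**Theorem 4.1.** *Let $2\le p\le q\le\infty$, let $\mathcal D$ be a dictionary in $B_p^n$, and let $f\in\mathbb R^n$. For all $m\ge1$, $A>0$ and $u\in A\cdot A_1(\mathcal D)$, every realization of the VCGA satisfies*
$$\|f_m\|_q\le3\|f-u\|_q+Ct^{-1}A\,\varepsilon_m .$$

The algorithm does not depend on $m$, $A$ or $u$. Proposition 4.4 shows that the order $\min\{1,\varepsilon_m\}$ is optimal for $m\le n/2$.

Section 5 treats trigonometric polynomials, convex minimization and boosting. Consider the minimization on $B_1^n$ of a convex function with subgradients in $B_\infty^n$. The classical bounds for the number of first-order calls needed for accuracy $\varepsilon$ are $O(\varepsilon^{-2}\ln n)$, by mirror descent, and $O(n\ln(1/\varepsilon))$, by the center of gravity method (see [12, 1]). We prove that, for deterministic methods and $\varepsilon$ below an absolute constant, the true order is
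$$
H(n,\varepsilon):=\frac{\ln(1+n\varepsilon^2)}{\varepsilon^2}+n\ln\Big(1+\frac1{n\varepsilon^2}\Big). \tag{2}
$$
Thus both classical bounds are too large by a factor $\ln n$ when $\varepsilon=n^{-1/2}$.

For the domain $B_{q'}^n$ and subgradients in $B_p^n$, $p<q$, the optimal rates were recently found up to logarithmic factors by Bullins, Guzmán, Martínez-Rubio and Molina [2]; see also [8]. For $2\le p\le q\le\infty$ and $m<n$ we find the deterministic rates up to absolute constants. In particular, the rate $\widetilde O(1/m)$ of [2] for Euclidean Lipschitz functions on $B_1^n$ becomes $O(1/m)$, independently of $n$.

The use of a log-determinant, and its combination with a logarithmic barrier, are ideas of Vaidya [20]. The new ingredient is the weight $w(s)=s(1+s)$ inside the determinant, paired with the Bose–Einstein entropy, whose second derivative is $-1/w$. This entropy grows only logarithmically on large coordinates, which keeps its range small. It still has enough curvature to make the potential convex, and the determinant accounts for the steps spent on large coordinates.

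We write $p'$ for the exponent conjugate to $p$, $x(i)$ for the coordinates of $x$, and both $F(a)$ and $\langle F,a\rangle$ for the scalar product. The letters $C,c,C_0,\dots$ denote positive absolute constants, which we have not tried to optimize. We count dictionary searches and oracle calls, and make no claim about arithmetic cost.

## 2. A VOLUMETRIC POTENTIAL

For $s\ge0$ put
$$w(s):=s(1+s),\qquad b(s):=(1+s)\ln(1+s)-s\ln s .$$
Then $b(0)=0$, $b'(s)=\ln(1+1/s)$ and $b''=-1/w$. Fix $\gamma:=2^{-18}$ and $\tau:=2^{-5}$.

Let $I$ be a finite set, let $P_0\subset[0,\infty)^I$ be nonempty, compact and convex, and let $\mathcal A\subseteq\mathbb R^I$. Let $L\ge1$ be an integer and let $h\ge\sqrt L$. In this section we make three assumptions.

**(A)** $I=I_1\cup I_2$, where $|a(i)|\le1$ for $i\in I_1$, $a\in\mathcal A$, and $x(i)\ge1$ for $i\in I_2$, $x\in P_0$.

**(B)** For all $x\in P_0$ and $a_1,\dots,a_L\in\mathcal A$,
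$$\sum_{i\in I}\ln\Big(1+\frac{w(x(i))}{h^2}\sum_{k=1}^La_k(i)^2\Big)\le\frac{\gamma L}2 .$$

**(C)** There are an affine function $\ell$ and a number $\Omega$ such that $R(x):=\ell(x)-\sum_ib(x(i))$ satisfies $0\le R\le\Omega$ on $P_0$.

We choose points $x_1,x_2,\dots$, and after choosing $x_k$ we receive an arbitrary $a_k\in\mathcal A$. The aim is to make the set
$$P_j:=\{x\in P_0:\ \langle x_k-x,a_k\rangle\ge h\ \ (1\le k\le j)\}$$
empty.

With step $k$ we shall associate a number $r_k\ge h$ and the affine function
$$s_k(x):=256\,r_k+\langle x_k-x,a_k\rangle .$$
Thus $s_k\ge256r_k\ge h$ on $P_j$ for $k\le j$. For $J\subseteq\{1,\dots,j\}$ with $|J|\le L$, and for $x\in P_j$, define
$$c_i(x):=\sqrt{w(x(i))}\,\Big(\frac{a_k(i)}{s_k(x)}\Big)_{k\in J}\in\mathbb R^J,\qquad
V_J(x):=\ln\det\Big(\mathrm{Id}+\sum_{i\in I}c_i(x)c_i(x)^T\Big),$$
with $V_\emptyset:=0$. The potential is
$$\Psi_J(x):=4R(x)+V_J(x)-\tau\sum_{k\in J}\ln\frac{s_k(x)}{256\,r_k}.$$
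For $a\in\mathcal A$ and $\xi\in\mathbb R^J$ put
$$
Q_x(\xi):=\sum_iw(x(i))\Big(a(i)-\sum_{k\in J}\xi_ka_k(i)\Big)^2+\sum_{k\in J}s_k(x)^2\xi_k^2,
\qquad \rho_x(a):=\min_\xi Q_x(\xi)^{1/2}. \tag{3}
$$

**The rule.** Divide the steps into consecutive blocks of length $L$. Suppose that $j$ steps have been made and that $P_j\ne\emptyset$. Let $J$ be the set of earlier steps in the block containing $j+1$. Let $x_{j+1}$ minimize the continuous function $\Psi_J$ on $P_j$. On receiving $a_{j+1}$, put
$$r_{j+1}:=\max\{h,\rho_{x_{j+1}}(a_{j+1})\}.$$

**Lemma 2.1.** *The function $V_J+3R$ is convex on $P_j$. If $|J|=L$, then $V_J\le\gamma L/2$ on $P_j$.*

*Proof.* For a symmetric matrix $M\ge\mathrm{Id}$,
$$\det(M+cc^T)=(1+c^TM^{-1}c)\det M\le(1+\|c\|_2^2)\det M. \tag{4}$$
Hence $V_J\le\sum_i\ln(1+\|c_i\|_2^2)$, and the second assertion follows from (B).

By the Cauchy–Binet formula,
$$
e^{V_J(x)}=\sum_{E,S}\big(\det(a_k(i))_{k\in E,\,i\in S}\big)^2\prod_{i\in S}w(x(i))\prod_{k\in E}s_k(x)^{-2}. \tag{5}
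$$
Here $E\subseteq J$ and $S\subseteq I$ have equal cardinality, and the empty pair contributes $1$. Let $\pi_i$ be the proportion of this sum coming from the terms with $i\in S$, and write $w_i:=w(x(i))$. The remaining terms add up to the determinant with $c_i$ omitted. So (4) gives $\pi_i\le\|c_i\|_2^2/(1+\|c_i\|_2^2)$.

If $i\in I_1$, then $\|c_i\|_2^2\le w_i|J|/h^2\le w_i$. If $i\in I_2$, then $w_i\ge2$. In both cases, provided $w_i>0$,
$$\pi_i\,\frac{1+2w_i}{w_i^2}\le\frac3{w_i}. \tag{6}$$

Now differentiate along a segment in $P_j$ with direction $v$. Coordinates which vanish on the whole segment can be omitted, and the others are positive in its interior. The second derivative of $\ln\sum_\nu e^{g_\nu}$ is at least the average of the $g_\nu''$ with weights proportional to $e^{g_\nu}$, since the difference is a variance. Apply this to the nonzero terms of (5). The functions $-\ln s_k$ are convex and $(\ln w)''=-(1+2w)/w^2$. Therefore, by (6),
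$$V_J''\ge-\sum_i\pi_i\frac{1+2w_i}{w_i^2}\,v(i)^2\ge-3\sum_i\frac{v(i)^2}{w_i}=-3R''.$$
Convexity on the closed segment follows by continuity. $\square$

For $x,y\in P_j$ put $z(i):=\max\{x(i),y(i)\}$ and $\bar s_k:=\max\{s_k(x),s_k(y)\}$. Define $\kappa=\kappa(x,y)\ge0$ by
$$\kappa^2:=\sum_i\frac{(x(i)-y(i))^2}{w(z(i))}+\sum_{k\in J}\frac{(s_k(x)-s_k(y))^2}{\bar s_k^2},$$
where $0/0:=0$. Let $\bar Q$ and $\bar\rho(a)$ be defined as in (3), with the weights $w(z(i))$ and $\bar s_k^2$. Clearly $\bar\rho(a)\ge\max\{\rho_x(a),\rho_y(a)\}$.

**Lemma 2.2.** *If $x$ minimizes $\Psi_J$ on $P_j$, then $\Psi_J(y)-\Psi_J(x)\ge\tau\kappa(x,y)^2/4$ for all $y\in P_j$.*

*Proof.* By minimality,
$$\Psi_J(y)-\Psi_J(x)\ge\Psi_J(x)+\Psi_J(y)-2\Psi_J\Big(\frac{x+y}2\Big).$$
By Lemma 2.1, the right side does not increase if $\Psi_J$ is replaced by $R-\tau\sum_{k\in J}\ln s_k$. If $g$ is continuous on the interval between $s$ and $s'$, and $g''\ge\lambda$ in its interior, then
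$$g(s)+g(s')-2g\Big(\frac{s+s'}2\Big)\ge\frac{\lambda(s-s')^2}4.$$
Apply this to $-b$ with $\lambda=1/w(z(i))$, and to $-\ln$ with $\lambda=\bar s_k^{-2}$. $\square$

**Lemma 2.3.** *Let $x,y\in P_j$ and $a\in\mathcal A$. Then*
$$|\langle x-y,a\rangle|\le\kappa\,\bar\rho(a). \tag{7}$$
*If $\kappa\le1/16$, then also*
$$\bar\rho(a)\le\max\big\{1,\ \sqrt2\min\{\rho_x(a),\rho_y(a)\}\big\}. \tag{8}$$

*Proof.* Fix $\xi\in\mathbb R^J$, and write $u:=a-\sum_k\xi_ka_k$, $\delta:=x-y$ and $\bar Q:=\bar Q(\xi)$. We have
$$\langle\delta,a\rangle=\langle\delta,u\rangle+\sum_{k\in J}\xi_k\big(s_k(y)-s_k(x)\big),$$
and (7) follows from the Cauchy–Schwarz inequality.

Since $|\delta(i)|\le\kappa\sqrt{w(z(i))}$ and $z(i)\le\sqrt{w(z(i))}$,
$$w(z(i))-w(y(i))\le|\delta(i)|(1+2z(i))\le
\begin{cases}2\kappa\,w(z(i))+|\delta(i)|,&i\in I_1,\\ 3\kappa\,w(z(i)),&i\in I_2.\end{cases}$$
Likewise $\bar s_k^2-s_k(y)^2\le2\kappa\bar s_k^2$. For $i\in I_1$,
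$$|u(i)|\le1+\sum_k|\xi_k|\le1+\Big(\sum_k\bar s_k^{-2}\Big)^{1/2}\bar Q^{1/2}\le1+\bar Q^{1/2}.$$
Moreover $\sum_i|\delta(i)u(i)|\le\kappa\bar Q^{1/2}$. Combining these estimates, we get
$$\bar Q-Q_y(\xi)\le3\kappa\bar Q+\kappa\bar Q^{1/2}(1+\bar Q^{1/2}).$$
If $\bar Q\ge1$ and $\kappa\le1/16$, the right side is at most $5\kappa\bar Q\le\bar Q/2$. Thus $\bar Q(\xi)\le\max\{1,2Q_y(\xi)\}$ for all $\xi$. The same argument applies with $x$ in place of $y$, and (8) follows. $\square$

The next lemma shows that every step raises the minimum of the potential by a fixed amount.

**Lemma 2.4.** *Let $J$ and $x_{j+1}$ be as in the rule, and let $J':=J\cup\{j+1\}$. Then*
$$\Psi_{J'}(y)\ge\Psi_J(x_{j+1})+\gamma\qquad(y\in P_{j+1}).$$

*Proof.* Write $x,a,r$ for $x_{j+1},a_{j+1},r_{j+1}$. The quantities $\rho$, $\bar\rho$ and $\kappa$ refer to $J$. For $y\in P_j$ put
$$\Delta(y):=\Psi_J(y)-\Psi_J(x),\qquad \nu=\nu(y):=\langle x-y,a\rangle/r .$$
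If $\kappa\le1/16$, then (8) gives $\bar\rho(a)\le\sqrt2\,r$, and so $|\nu|\le2\kappa$ by (7). Hence $\kappa\ge\min\{1/16,|\nu|/2\}$ in all cases. Lemma 2.2 now gives the first of the inequalities
$$
\Delta(y)\ge\frac{\tau\nu^2}{16}\quad\Big(0\le\nu\le\frac18\Big),\qquad
\Delta(y)\ge\frac{\tau\nu}{128}\quad\Big(\nu\ge\frac18\Big). \tag{9}
$$
For the second, apply the first at the point of $[x,y]$ where $\nu=1/8$, and use the convexity of $\Delta$ and $\Delta(x)=0$.

Now let $y\in P_{j+1}$, so that $\nu>0$. The number $e^{V_{J'}(y)}\prod_{k\in J'}s_k(y)^2$ is the Gram determinant of the vectors
$$\Big(\big(\sqrt{w(y(i))}\,a_k(i)\big)_{i\in I},\ s_k(y)e_k\Big)\in\mathbb R^I\times\mathbb R^{J'}\qquad(k\in J'),$$
where the $e_k$ are the coordinate vectors. The squared distance of the last vector from the span of the others is $\rho_y(a)^2+s_{j+1}(y)^2$. Since $s_{j+1}(y)=(256+\nu)r$, we obtain
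$$
\Psi_{J'}(y)-\Psi_J(x)=\Delta(y)-\tau\ln\Big(1+\frac\nu{256}\Big)+\ln\Big(1+\frac{\rho_y(a)^2}{(256+\nu)^2r^2}\Big). \tag{10}
$$

Suppose first that $\kappa>1/16$. Then $\Delta(y)\ge\tau/1024$ by Lemma 2.2. Together with (9), this gives $\Delta(y)\ge\tau\nu/128$ whatever the value of $\nu$. So the right side of (10) is at least
$$\Delta(y)-\frac{\tau\nu}{256}\ge\frac{\Delta(y)}2\ge2^{-16}.$$

Suppose next that $\kappa\le1/16$. Then $\nu\le1/8$, and the first two terms on the right of (10) add up to at least
$$\tau\Big(\frac{\nu^2}{16}-\frac\nu{256}\Big)\ge-2^{-19}.$$
Since $y\in P_{j+1}$, (7) gives $\bar\rho(a)\ge16h>1$. By (8) it follows that $r\le\bar\rho(a)\le\sqrt2\,\rho_y(a)$. The last term of (10) is therefore at least $\ln(1+\frac12\,257^{-2})\ge3\cdot2^{-19}$. The total is at least $\gamma$. $\square$

**Proposition 2.5.** *Under assumptions* (A)–(C), *the rule makes $P_j$ empty in at most $8\Omega/\gamma+L$ steps.*

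*Proof.* Suppose that the block $J=\{j+1,\dots,j+L\}$ has been completed and that $y\in P_{j+L}$. At the beginning of the block the potential is $4R$. Applying Lemma 2.4 $L$ times, and then Lemma 2.1 and $s_k(y)\ge256r_k$, we get
$$4\min_{P_j}R+\gamma L\le\Psi_J(y)\le4R(y)+\frac{\gamma L}2.$$
So each block which ends with a nonempty set raises the minimum of $R$ by at least $\gamma L/8$. By (C), there are at most $8\Omega/(\gamma L)$ such blocks. $\square$

## 3. CHOICE OF THE FUNCTIONALS

Let $K\subset\mathbb R^n$ be nonempty, compact and convex. A *rule on $K$* chooses $F_k\in K$ as a function of the vectors $a_1,\dots,a_{k-1}$ received so far. Its *gap* after $m$ steps is
$$\Gamma_m:=\max_{F\in K}\ \min_{1\le k\le m}(F_k-F)(a_k).$$
The gap does not increase with $m$, so a rule which reaches its goal early may simply repeat its last functional. By the minimax theorem there are $\lambda_k\ge0$, with sum $1$, such that
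$$\sum_{k=1}^m\lambda_k(F_k-F)(a_k)\le\Gamma_m\qquad(F\in K). \tag{11}$$
Such weights are called an accuracy certificate in [11].

We begin with the uniform norm. The quantity (2) satisfies
$$H(n,\varepsilon)=n\,b\Big(\frac1{n\varepsilon^2}\Big)=\varepsilon^{-2}b(n\varepsilon^2).$$
By concavity, $b(\lambda s)\le\lambda b(s)$ for $\lambda\ge1$. In particular $H(n,\varepsilon)\ge b(1)>1$ for $\varepsilon\le1$.

**Theorem 3.1.** *Let $K\subseteq B_1^n$ and $0<\varepsilon\le1$. There is a rule on $K$ which, for arbitrary $a_k\in B_\infty^n$, reaches $\Gamma_m<\varepsilon$ with $m\le CH(n,\varepsilon)$.*

*Proof.* Put $N:=5/(\gamma\varepsilon^2)$ and $h:=N\varepsilon$. For $x\in\mathbb R^{2n}$ let $Tx:=(x(i)-x(n+i))_{i=1}^n$, and define
$$P_0:=\Big\{x\in[0,\infty)^{2n}:\ \sum_ix(i)=N,\ \ Tx/N\in K\Big\}.$$
The map $x\mapsto Tx/N$ takes $P_0$ onto $K$, because any missing mass can be divided equally between $x(1)$ and $x(n+1)$. We apply the rule of Section 2 to the vectors $(a_k,-a_k)$ and put $F_k:=Tx_k/N$. Then $P_m=\emptyset$ means that $\Gamma_m<\varepsilon$.

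Assumption (A) holds with $I_2=\emptyset$. By concavity, (C) holds with
$$\ell:=\Omega:=2n\,b\Big(\frac N{2n}\Big)\le\frac{10}\gamma H(n,\varepsilon).$$
Take $L:=\lceil8\gamma^{-1}n\ln(1+N/(2n))\rceil$. Then $L\le5N/\gamma=h^2$, and the sum in (B) is at most
$$\sum_i\ln\big(1+w(x(i))\big)\le2\sum_i\ln(1+x(i))\le4n\ln\Big(1+\frac N{2n}\Big)\le\frac{\gamma L}2 .$$
Since $L\le4\Omega/\gamma+1$, Proposition 2.5 gives the result. $\square$

For finite $p$ we make several copies of each coordinate, one for each size that the corresponding entry of $a_k$ may have.

**Lemma 3.2.** *Let $p<\infty$, $K\subseteq B_{q'}^n$ and $N\in\mathbb N$. There is a rule on $K$ which, for arbitrary $a_k\in B_p^n$, reaches $\Gamma_m\le12\gamma^{-1/2}N^{-\alpha}$ with $m\le180\,pN/\gamma$.*

*Proof.* Let
$$K':=\Big\{x\in[0,\infty)^{2n}:\ \sum_ix(i)^{q'}\le N,\ \ N^{-1/q'}Tx\in K\Big\}.$$
The map $x\mapsto F:=N^{-1/q'}Tx$ takes $K'$ onto $K$. To $a\in B_p^n$ we attach $g:=(N/2)^{1/p}(a,-a)$, so that $\|g\|_p^p\le N$.

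If $p>2$, let $\beta:=\max\{2,2^{1/(p-2)}\}$ and $\theta_l:=\beta^{-l}$. Note that
$$\beta\ge2,\qquad2\le\beta^{p-2}\le2^{p-1}. \tag{12}$$
Choose $l_0\ge1$ with $4n\theta_{l_0}^p\le N$. If $p=2$, let $l_0:=0$ and $\theta_0:=1$. In both cases put $\eta_l:=2\theta_l^p$ and $I:=\{1,\dots,2n\}\times\{0,\dots,l_0\}$. Let $P_0$ be the image of $K'$ under the injective affine map
$$\tilde x(i,l):=\eta_l+2\theta_lx(i).$$

The *level* of $g(i)$ is the least $l<l_0$ with $|g(i)|>2\theta_{l+1}$, or $l_0$ if there is no such $l$. Put $\tilde g(i,l):=g(i)/(2\theta_l)$ if $l$ is the level of $g(i)$, and $\tilde g(i,l):=0$ otherwise. Let $\mathcal A$ be the set of all these vectors $\tilde g$. For $x_1,x_2\in K'$ and the corresponding $F_1,F_2\in K$,
$$\langle\tilde x_1-\tilde x_2,\tilde g\rangle=N^{1/q'}(N/2)^{1/p}(F_1-F_2)(a). \tag{13}$$
We check (A)–(C) with $L:=72N/\gamma$, $h:=\sqrt L$ and $\Omega:=18pN$.

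*Assumption* (A). We have $\tilde x(i,0)\ge2$, and $|\tilde g(i,l)|\le1$ for $l\ge1$.

*Assumption* (C). Take
$$R(\tilde x):=\sum_{i,l}R_l(2\theta_lx(i)),\qquad R_l(z):=b(\eta_l)+b'(\eta_l)z-b(\eta_l+z).$$
Then
$$0\le R_l(z)\le z\int_{\eta_l}^{\eta_l+z}\frac{ds}{w(s)}\le z\ln\Big(1+\frac{\min\{z,1\}}{\eta_l}\Big).$$
Fix a number $y\ge0$ and write $z_l:=2\theta_ly$. We claim that
$$\sum_lR_l(z_l)\le18p\,y^{q'},\qquad\sum_{l:\,z_l>\eta_l}z_l\le4y^{q'}. \tag{14}$$

For $0<s\le1$ we have $s\ln(1+s^{-p})\le2p\sqrt s$. Hence the sum of $s\ln(1+s^{-p})$ over a geometric progression in $(0,1]$ with ratio at most $1/2$ does not exceed $8p$. If $y>1$, apply this to $(\theta_l)$. The two sums in (14) are then at most $16py$ and $4y$, which suffices.

If $0<y\le1$, put $\zeta_l:=\theta_ly^{-1/(p-1)}$. Then $z_l=2\zeta_ly^{p'}$ and $z_l/\eta_l=\zeta_l^{1-p}$. The second sum in (14) runs over $\zeta_l<1$, so it is at most $4y^{p'}$. The first is at most
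$$2y^{p'}\Big(8p+\sum_{\zeta_l>1}\zeta_l^{2-p}\Big)\le2y^{p'}(8p+2).$$
Here we used (12) if $p>2$; for $p=2$ there is only one level. Since $y^{p'}\le y^{q'}$, this proves (14). Summing its first inequality over $y=x(i)$ gives (C).

*Assumption* (B). If $g(i)$ has level $l<l_0$, then $\theta_l<\beta|g(i)|/2$. So, by (12),
$$\eta_l\,\tilde g(i,l)^2=\tfrac12\theta_l^{p-2}g(i)^2\le|g(i)|^p .$$
This also holds for the single level when $p=2$. When $p>2$, the terms of level $l_0$ add up to at most $2n\eta_{l_0}\le N$. Hence the averages $v(i,l):=L^{-1}\sum_{k=1}^L\tilde g_k(i,l)^2$ satisfy
$$\sum_{i,l}\eta_l\,v(i,l)\le2N. \tag{15}$$

Write $z=2\theta_lx(i)$ and $v=v(i,l)$. If $z\le\eta_l$, then $w(\eta_l+z)\le10\eta_l$, so $\ln(1+w(\eta_l+z)v)\le10\eta_lv$. If $z>\eta_l$, then $1+w(\eta_l+z)\le(1+2z)^2$, and
$$\ln\big(1+w(\eta_l+z)v\big)\le4z+\ln^+v\le4z+\eta_lv,$$
because $v\le1$ for $l\ge1$ and $\eta_0=2$. By (14) and (15), the sum in (B) is at most $20N+16N=\gamma L/2$.

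Proposition 2.5 now gives $P_m=\emptyset$ with $m\le(144p+72)N/\gamma\le180pN/\gamma$. By (13),
$$\Gamma_m<hN^{-1/q'}(N/2)^{-1/p}\le12\gamma^{-1/2}N^{-\alpha}.\qquad\square$$

**Theorem 3.3.** *Let $2\le p\le q\le\infty$, $K\subseteq B_{q'}^n$ and $m\ge1$. There is a rule on $K$ such that $\Gamma_m\le C_0\varepsilon_m$ for arbitrary $a_1,\dots,a_m\in B_p^n$. Here $C_0\ge1$ is an absolute constant.*

*Proof.* Suppose first that $p<\infty$. If $m\ge180p/\gamma$, apply Lemma 3.2 with $N=\lfloor\gamma m/(180p)\rfloor$. Otherwise use the trivial bound $\Gamma_m\le2$. In both cases
$$\Gamma_m\le C(p/m)^\alpha\le2C\sqrt p\,m^{-\alpha}, \tag{16}$$
since $p^{\alpha-1/2}\le p^{1/p}\le2$.

It remains to treat $p>p_0:=2+\ln^+(n/m)$, including $p=\infty$. We have $B_p^n\subseteq n^{1/p_0-1/p}B_{p_0}^n$. After rescaling the $a_k$, estimate (16) for the pair $(p_0,q)$ gives
$$\Gamma_m\le2C\sqrt{p_0}\,(n/m)^{1/p_0-1/p}\,m^{-\alpha}\le2eC\sqrt{p_0}\,m^{-\alpha}.\qquad\square$$

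## 4. CONVERGENCE RESULTS FOR THE VCGA

It follows from (1) that $(\varepsilon_m)$ is decreasing, that $\varepsilon_1\ge1$, and that
$$\varepsilon_m\le3\,\varepsilon_{2m}. \tag{17}$$

**Theorem 4.1.** *Let $2\le p\le q\le\infty$, let $\mathcal D$ be a dictionary in $B_p^n$, and let $f\in\mathbb R^n$. For all $m\ge1$, $A>0$ and $u\in A\cdot A_1(\mathcal D)$, every realization of the VCGA satisfies*
$$\|f_m\|_q\le3\|f-u\|_q+Ct^{-1}A\,\varepsilon_m .$$

*Proof.* Put $\delta:=\|f-u\|_q$ and $d_l:=\|f_{2^l-1}\|_q$. We prove by induction that
$$d_{l+1}\le3\delta+3C_0t^{-1}A\,\varepsilon_{2^l}. \tag{18}$$
For $l=0$ this holds because $d_1\le\|f\|_q\le\delta+A$. Let $l\ge1$. If $d_{l+1}\le d_l/3$, then (18) follows from the induction hypothesis and (17).

Otherwise, the Hahn–Banach theorem gives $F\in B_{q'}^n$ which vanishes on all $\varphi_k$ with $k<2^{l+1}$ and satisfies $F(f)=d_{l+1}>d_l/3$. Thus $F\in K_l$. By Theorem 3.3, some step $k$ of the $l$-th stage has
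$$F_k(\varphi_k)=(F_k-F)(\varphi_k)\le C_0\varepsilon_{2^l}.$$
Since $F_k\in K_l$, the choice of $\varphi_k$ gives
$$\frac{d_l}3\le F_k(f)\le\delta+A\sup_{g\in\mathcal D}F_k(g)\le\delta+C_0t^{-1}A\,\varepsilon_{2^l}.$$
As $d_{l+1}\le d_l$, this proves (18).

Given $m$, take the largest $l$ with $2^{l+1}-1\le m$. Then $\|f_m\|_q\le d_{l+1}$. Also $m<2^{l+2}$, so $\varepsilon_{2^l}\le9\varepsilon_m$. $\square$

One can also obtain convex combinations, and then symmetry is not needed.

**Corollary 4.2.** *Let $\mathcal D$ be any subset of $B_p^n$ and let $f\in\operatorname{conv}\mathcal D$. For each $m$ there is a rule choosing $F_1,\dots,F_m$ such that, whenever the elements $\varphi_k\in\mathcal D$ satisfy $F_k(\varphi_k)\ge F_k(f)$,*
$$\operatorname{dist}_{\ell_q}\big(f,\operatorname{conv}\{\varphi_1,\dots,\varphi_m\}\big)\le2C_0\varepsilon_m .$$

*Proof.* Apply Theorem 3.3 with $K=B_{q'}^n$ and $a_k=(\varphi_k-f)/2$. Since $F_k(a_k)\ge0$, (11) gives $F(f-\sum_k\lambda_k\varphi_k)\le2\Gamma_m$ for all $F\in B_{q'}^n$. $\square$

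We turn to sharpness. Lower estimates of the following type are known (compare [10] and [13, Theorem 6]). We include a proof of the form that we need.

**Lemma 4.3.** *For $1\le k\le n$ there exist $v_1,\dots,v_k\in B_p^n$ such that*
$$\Big\|\sum_j\lambda_jv_j\Big\|_q\ge r\sum_j|\lambda_j|\qquad(\lambda\in\mathbb R^k), \tag{19}$$
*with $r=c\min\{1,\varepsilon_k\}$. There also exist such vectors with $r=k^{-\alpha}/\sqrt2$.*

*Proof.* We write $L_s$ for norms taken with respect to normalized counting measure. The real discrete Fourier basis on $k$ points is orthonormal in $L_2$ and bounded by $\sqrt2$. Divide it by $\sqrt2\,k^{1/p}$ and extend by zero. Since $\|\cdot\|_{L_q}\ge\|\cdot\|_{L_2}$, we get (19) with $r=k^{-\alpha}/\sqrt2$.

We use a result of Schechtman [14]: there are $C_1\in\mathbb N$ and $c_1>0$ such that, for every $k_0$, some $\pm1$-valued functions $u_1,\dots,u_{k_0}$ on a set $W$ of $C_1k_0$ points satisfy $\|\sum_j\lambda_ju_j\|_{L_1}\ge c_1\|\lambda\|_2$ for all $\lambda$.

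If $n<2C_1k$, the first paragraph proves the lemma. Otherwise put
$$s:=\Big\lfloor\min\Big\{p,\ k,\ \log_2\frac n{C_1k}\Big\}\Big\rfloor,\qquad k_0:=\lceil k/s\rceil\le2k/s .$$
The set $W\times\{-1,1\}^s$ has $n_0\le C_1k2^s\le n$ points. On it consider the $sk_0\ge k$ functions $(\omega,\xi)\mapsto\xi_iu_j(\omega)$. A linear combination with coefficients $\lambda_{ij}$ has the form $y=\sum_i\xi_iU_i(\omega)$, where $U_i=\sum_j\lambda_{ij}u_j$. For each $\omega$, at least one of the $2^s$ choices of $\xi$ gives $y=\sum_i|U_i(\omega)|$. Therefore
$$\|y\|_{L_q}\ge\|y\|_{L_s}\ge\frac12\sum_i\|U_i\|_{L_1}\ge\frac{c_1}{2\sqrt{k_0}}\|\lambda\|_1 .$$
Keep $k$ of these functions and divide them by $n_0^{1/p}$. Since $2^{s/p}\le2$, we get (19) with $r\ge c\sqrt s\,k^{-\alpha}$. If $s=k$, then $k\le p$ and $\sqrt s\,k^{-\alpha}\ge k^{-1/k}\ge1/2$. If $s<k$, then $\sqrt s\,k^{-\alpha}\ge c\,\varepsilon_k$. $\square$

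**Proposition 4.4.** *For $1\le m\le n/2$ there are a dictionary $\mathcal D$ in $B_p^n$ and $f\in A_1(\mathcal D)$ such that $\sigma_m(f,\mathcal D)_q\ge c\min\{1,\varepsilon_m\}$.*

*Proof.* In Lemma 4.3 take $k=2m$, and let $\mathcal D=\{\pm v_j\}$ and $f=k^{-1}\sum_jv_j$. Subtracting an $m$-term sum leaves at least $m$ coefficients of $f$ unchanged. So the error is at least $r/2$, and (17) completes the proof. $\square$

## 5. SOME APPLICATIONS

5.1. **Dictionaries of trigonometric polynomials.** Let $\mathcal T_n^d$ be the space of real trigonometric polynomials on $\mathbb T^d$ of degree at most $n$ in each variable. By the Marcinkiewicz theorem (see [21, Ch. X, §7], applied in each variable), the $L_s(\mathbb T^d)$ norm on $\mathcal T_n^d$ is equivalent to the normalized $\ell_s$ norm on the uniform grid of $M=(4n)^d$ points. This holds for $1\le s\le\infty$, with constants depending only on $d$. Restricting polynomials to the grid and dividing by $C(d)M^{1/p}$, we obtain the following from Theorem 4.1.

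**Corollary 5.1.** *Let $2\le p\le q\le\infty$, and let $\mathcal D\subset\mathcal T_n^d$ be a symmetric set in the unit ball of $L_p(\mathbb T^d)$. For $f\in A_1(\mathcal D)$, the VCGA applied on the grid gives*
$$\|f_m\|_{L_q}\le\frac{C(d)}t\min\Big\{p,\ 2+\ln^+\frac{n^d}m\Big\}^{1/2}\Big(\frac{n^d}m\Big)^{1/p-1/q}m^{-1/2}.$$

For $p=q=\infty$ and the full trigonometric system, this is the inequality of [3] which appears as (22) in [4] and was made constructive in [18]. Corollary 5.1 applies equally to every subsystem, so the approximant can be confined to the frequencies of $f$. The frequency-preserving greedy methods of [19] have the factor $(\ln n)^{1/2}$ in this situation.

5.2. **Convex minimization.** Consider convex functions $E$ on $\mathbb R^n$ whose subgradients lie in $B_p^n$. A *call* at a point $F$ returns $E(F)$ and some subgradient at $F$. A *method* makes $m$ calls, chosen deterministically and adaptively, and then names a point $\widehat F\in B_{q'}^n$. Its error is the supremum of $E(\widehat F)-\min_{B_{q'}^n}E$ over all such functions and all admissible answers. Let $\mathcal R_m(p,q,n)$ be the infimum of the errors of all methods.

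The next lemma is a version of the resisting oracle of Nemirovski and Yudin [12]. The use of a condition like (19) in this context goes back to [16].

**Lemma 5.2.** *If $v_1,\dots,v_k\in B_p^n$ satisfy* (19), *then $\mathcal R_m(p,q,n)\ge\frac r{10}\,18^{-\lfloor m/k\rfloor}$ for all $m\ge0$.*

*Proof.* We construct convex $1$-Lipschitz functions on $\mathbb R$. A function of *depth* $l$ equals $u_l+\mu_l|y-y_0|$ on an *active interval* $|y-y_0|\le\delta_l$ contained in $[-r,r]$, where $\mu_l=3^{-l-1}$ and $\delta_l=6^{-l}r$. Outside this interval its slopes have modulus at least $3\mu_l$. At depth $0$ we take $\max\{|y|/3,\ |y|-2r/3\}$.

To *refine* such a function on the right, replace its value at $y_0+s\delta_l$, $0\le s\le1$, by $u_l+\mu_l\delta_l\psi(s)$. Here $\psi$ is piecewise linear with nodes
$$(0,0),\quad\big(\tfrac14,-\tfrac14\big),\quad\big(\tfrac5{12},-\tfrac{11}{36}\big),\quad\big(\tfrac7{12},-\tfrac14\big),\quad(1,1).$$
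Its slopes are $-1,-\frac13,\frac13,3$. The result is a function of depth $l+1$ which does not exceed the old one. Its active interval lies in $(y_0,y_0+\delta_l)$, and
$$u_l-u_{l+1}=\tfrac{11}{36}\mu_l\delta_l\ge\tfrac r{10}18^{-l}.$$
Refinement on the left is symmetric.

Start with $k$ functions $E_j$ of depth $0$. At a call $F$, choose $j$ maximizing $E_j(F(v_j))$, and refine $E_j$ on the side of its center away from $F(v_j)$ (either side if $F(v_j)$ is the center). This leaves the value at $F(v_j)$ unchanged, and later refinements do not affect a neighborhood of that point. Return this value and the vector $\mu v_j$, where $\mu$ is a subgradient of the refined $E_j$ at $F(v_j)$. Treat $\widehat F$ as one more call. Finally, refine all the functions until their depths exceed $l:=\lfloor m/k\rfloor$, and put
$$E(F):=\max_jE_j(F(v_j)).$$

Refinements never increase a function, so all the answers are correct for $E$. When $\widehat F$ was named, some function had depth at most $l$. Hence $E(\widehat F)\ge u_l$. By (19) and the Hahn–Banach theorem, some $F\in B_{q'}^n$ takes each $v_j$ to the center of the final active interval of $E_j$. For this functional, $E(F)\le u_{l+1}$. $\square$

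**Theorem 5.3.** (a) *For $2\le p\le q\le\infty$ and $1\le m<n$,*
$$c\min\{1,\varepsilon_m\}\le\mathcal R_m(p,q,n)\le C\min\{1,\varepsilon_m\}.$$
*The upper bound holds for all $m\ge1$.*

(b) *There is an absolute constant $c_0>0$ such that, for all $n\ge1$ and $0<\varepsilon<c_0$, the least $m$ with $\mathcal R_m(\infty,\infty,n)\le\varepsilon$ satisfies*
$$cH(n,\varepsilon)\le m\le CH(n,\varepsilon).$$

*Proof.* Run a rule on $K=B_{q'}^n$, taking for $a_k$ the subgradient returned at $F_k$. Since $E(F_k)-E(F)\le(F_k-F)(a_k)$, the best of the points $F_k$ has error at most $\Gamma_m$. The upper bounds follow from Theorems 3.1 and 3.3 and from $\Gamma_m\le2$.

For $0\le m<n$, Lemmas 4.3 and 5.2 with $k=m+1$ give
$$\mathcal R_m(p,q,n)\ge c_0\min\{1,\varepsilon_{m+1}\} \tag{20}$$
for some absolute $c_0\in(0,1)$. Together with (17), this proves (a).

Now let $p=q=\infty$, suppose that $\mathcal R_m\le\varepsilon<c_0$, and put $\eta:=n\varepsilon^2$. By (2),
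$$H(n,\varepsilon)\le\min\big\{n(1+\ln(1+1/\eta)),\ \ \varepsilon^{-2}(1+\ln(1+\eta))\big\}.$$
If $\eta<200^{-2}$, apply Lemma 5.2 with $k=n$ and $r=(2n)^{-1/2}$. It gives $18^{2m/n}\ge(200\eta)^{-1}\ge\eta^{-1/2}$, and hence $m\ge cH(n,\varepsilon)$.

If $\eta\ge200^{-2}$, then $H(n,\varepsilon)\le Cn$, so we may assume that $m<n$. Put $v:=(m+1)\varepsilon^2\le\eta$. By (20),
$$v\ge c_0^2\big(2+\ln(\eta/v)\big).$$
Thus $v\ge2c_0^2$, which forces $m\ge1$. Since $\ln v\le v$, we also have $(1+c_0^2)v\ge c_0^2\ln\eta$. Therefore $v\ge c(1+\ln(1+\eta))$, and again $m\ge cH(n,\varepsilon)$. $\square$

5.3. **Boosting and matrix games.** Let $K$ be the set of probability vectors in $\mathbb R^n$. Theorem 3.1 and (11) give the following.

**Corollary 5.4.** *Let $0<\varepsilon\le1$ and $\theta\in\mathbb R$. Suppose that an oracle, given a probability vector $F$, returns $a\in[-1,1]^n$ with $F(a)\ge\theta$. Then, without knowing $\theta$ and with at most*
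$$CH(n,\varepsilon)\le C'\varepsilon^{-2}\ln(2+n\varepsilon^2)$$
*calls, one can find a convex combination of the answers all of whose coordinates are at least $\theta-\varepsilon$.*

The oracle may be a best response in a zero-sum game, or a weak learner on $n$ examples. Grønlund, Larsen and Mathiasen [6] obtained a combination with $O(\varepsilon^{-2}\ln(2+n\varepsilon^2))$ *terms*, by making $O(\varepsilon^{-2}\ln n)$ calls and then discarding answers with the help of Spencer's theorem. Extending a bound of Klein and Young [7], they also showed that this many terms can be necessary when $Cn^{-1/2}\le\varepsilon\le c$. In that range, Corollary 5.4 shows that the optimal number of calls has the same order as the optimal number of terms.

The potential in the VCGA depends on the elements already selected. We do not know whether the rate of Theorem 4.1 for $p=q=\infty$ can be attained by the WCGA itself, in a norm which depends only on $n$ and $m$ and is uniformly equivalent to that of $\ell_\infty^n$.
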